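# Posterior Expectation of the Total Variation model: a Short Proof of the Absence of Staircasing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louchet and Moisan proved that, when an image is denoised by the posterior mean of the Total Variation model, two distinct pixels almost surely receive distinct gray levels. They obtained this by showing that the denoiser is a diffeomorphism of the image space. We derive the same theorem from the inequality $s(e^s-1)>0$, $s\neq0$, and Fubini's theorem. The denoiser is neither differentiated nor inverted, and the prior need not be log-concave or even continuous. As a complement, we bound the probability that two denoised gray levels are close, independently of the image size.

**Keywords:** Image denoising, total variation, posterior mean, staircasing effect, exponential tilting.

## 1 Introduction

The model of Rudin, Osher and Fatemi (ROF) [12] restores a noisy image $v$ by minimizing

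$$\|u-v\|^2+\lambda\,TV(u), \tag{1}$$

where $TV$ is the Total Variation. Up to scaling and an additive constant, (1) is the negative logarithm of a posterior density, whose mode is thus the ROF image. The mean of this density is the TV-LSE (Least Square Estimate) denoiser, studied by Louchet and Moisan in [8, 9].

**The staircasing effect.** ROF images tend to contain flat zones, which persist when the datum is perturbed [11]. Neighboring pixels therefore share a gray level with positive probability. The main theorem of [9] (Theorem 4 there) says that for TV-LSE this probability is zero whenever the datum has a density. This is the theorem we reprove.

**Earlier proofs.** In [9], the Jacobian of the denoiser is identified with a multiple of the posterior covariance and shown to be positive definite. The denoiser is then proved to be injective and, through a theorem on monotone operators, surjective. Global inversion and a change of variables finish the argument. Darbon and Langlois [2] treat log-concave priors through Hamilton–Jacobi equations. They write the posterior mean as the proximity operator of a $\mathcal C^2$ function, and appeal to a theorem of Nikolova [11].

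Two shortcuts can be extracted from work on related questions. First, the Jacobian is positive definite for general non-degenerate priors [4] (see [5, 7] for recent short treatments based on exponential families), and local inversion suffices. One must still compute the Jacobian, apply the inverse function theorem, and transport null sets by countably many local inverses. Second, one may use real analyticity, as Dytso, Poor and Shamai [3] do to show that a scalar posterior mean has a continuous law. For images, one must then check that the gap between two denoised pixels is analytic and not identically zero, and invoke the theorem on zero sets of analytic functions of several variables.

**One direction versus all directions.** These arguments control the denoiser under all perturbations of the datum, but a single perturbation is enough. Brighten the datum at a pixel $\mathbf x$ and darken it equally at a pixel $\mathbf y$. The denoised gap between $\mathbf x$ and $\mathbf y$ is a ratio of two integrals, and only its numerator matters for a tie. In that numerator the integrand itself increases, so a tie can occur at most once along the way.

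The underlying principle, that exponential tilting increases a mean, is classical and belongs to the theory of monotone likelihood ratios [6]. The monotonicity of a one-pixel conditional mean also lies behind the no-staircasing statements for a different denoiser, TV-ICE [1, 10]. Our contribution is to apply this principle to the unnormalized gap and to conclude by slicing, which makes all the intermediate results above unnecessary.

**Outline of the paper.** Section 2 defines the denoiser, and Section 3.1 contains the whole proof. The rest is not needed for the theorem: Section 3.2 describes the scope of the argument, and Section 4, with a lemma proved in the Appendix, makes it quantitative.

## 2 The TV-LSE operator

Images are elements of $\mathbb R^\Omega$, where $\Omega\subset\mathbb Z^2$ is finite, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm. The image $\delta_{\mathbf x}$ equals $1$ at $\mathbf x$ and $0$ elsewhere. We set $TV(u)=\sum_{\mathbf x}|Du(\mathbf x)|$, where $Du(\mathbf x)$ is the pair of forward differences at $\mathbf x$ (those leaving $\Omega$ count as zero) and $|\cdot|$ is the $\ell^1$ or the $\ell^2$ norm.

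At no extra cost, we replace $TV$ with any potential $J$ such that

**(H)** $J:\mathbb R^\Omega\to[0,+\infty]$ is measurable, and finite on a set of positive Lebesgue measure.

This includes both schemes above, and all those admitted in [9, Appendix A.1].

**Definition 1** *Given $\lambda,\sigma>0$, the denoised version of $v\in\mathbb R^\Omega$ is*

$$S_{\mathrm{LSE}}(v)=\frac{\int u\,w_v(u)\,du}{\int w_v(u)\,du},\qquad\text{where}\quad w_v(u)=\exp\left(\frac{2\langle u,v\rangle-\|u\|^2-\lambda J(u)}{2\sigma^2}\right). \tag{2}$$

For $J=TV$ this is the operator of [9], with the factor $e^{-\|v\|^2/(2\sigma^2)}$ cancelled from both integrals. The denominator is positive by (H). Since

$$0\le w_v(u)\le \exp\left(\frac{2R\|u\|-\|u\|^2}{2\sigma^2}\right)\qquad\text{for }\|v\|\le R, \tag{3}$$

both integrals converge, and they are continuous in $v$ by dominated convergence.

## 3 Absence of staircasing

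### 3.1 Distinct pixels receive distinct gray levels

**Theorem 1 (No staircasing)** *Assume (H). Let $\mathbf x\ne\mathbf y$ be two pixels, and let $V$ be a random image that has a density on $\mathbb R^\Omega$. Then*

$$\mathbb P\big\{S_{\mathrm{LSE}}(V)(\mathbf x)=S_{\mathrm{LSE}}(V)(\mathbf y)\big\}=0 .$$

*Proof* — Put $h=\delta_{\mathbf x}-\delta_{\mathbf y}$. By (2), the images $v$ with $S_{\mathrm{LSE}}(v)(\mathbf x)=S_{\mathrm{LSE}}(v)(\mathbf y)$ form the zero set $Z$ of the continuous function

$$F(v)=\int\langle u,h\rangle\,w_v(u)\,du .$$

For every $v$ and every $t>0$,

$$F(v+th)-F(v)=\int\langle u,h\rangle\left(e^{t\langle u,h\rangle/\sigma^2}-1\right)w_v(u)\,du\;>\;0. \tag{4}$$

Indeed, outside the hyperplane $h^\perp$ the first two factors are nonzero and of the same sign, while $w_v$ is non-negative, and positive on a set of positive measure.

Hence each line parallel to $h$ meets the closed set $Z$ in at most one point. By Fubini's theorem on $h^\perp\oplus\mathbb Rh$, the set $Z$ has Lebesgue measure zero. As $V$ has a density, $\mathbb P\{V\in Z\}=0$. □

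There are finitely many pairs of pixels, so the gray levels of $S_{\mathrm{LSE}}(V)$ are almost surely all different.

### 3.2 Scope of the argument

**Remark 1 (Arbitrary priors)** Replace $e^{-\lambda J(u)/(2\sigma^2)}du$ in (2) with any probability measure $\mu(du)$. Then (4), and with it the theorem, holds as soon as $\mu\{u(\mathbf x)\ne u(\mathbf y)\}>0$. This condition is also necessary, since otherwise $F\equiv0$.

**Remark 2 (Inverse problems)** Suppose that the data-fidelity term is $\|Au-v\|^2$, with $A$ linear and injective. The exponent in (2) now contains $2\langle Au,v\rangle-\|Au\|^2$, and $w_v$ keeps its Gaussian decay. Choose $k$ with $A^Tk=h$. Then $F(v+tk)-F(v)$ is again the integral in (4), and the theorem follows by slicing along $k$.

**Remark 3 (Comparison with ROF)** On a domain made of two adjacent pixels, the ROF gap minimizes $s\mapsto\frac12(s-d)^2+\lambda|s|$, where $d=v(\mathbf x)-v(\mathbf y)$. It is non-decreasing in $d$, but vanishes on all of $[-\lambda,\lambda]$. What separates the mean from the mode is thus the strictness in (4).

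## 4 A quantitative version

It is observed in [9, Section 4.3] that visible staircasing fades only gradually as $\sigma$ grows, although Theorem 1 holds for every $\sigma>0$. We can quantify this by estimating the slope of the gap along the lines used above. In this section $J$ is a seminorm, as is every scheme admitted in [9].

**Lemma 1** *The operator $S_{\mathrm{LSE}}$ is $\mathcal C^\infty$, and for every image $v$ and every unit vector $e$,*

$$\langle dS_{\mathrm{LSE}}(v)\,e,e\rangle\ \ge\ \kappa(e):=\left(2+\frac{\lambda^2J(e)^2}{4\sigma^2}\right)^{-1}. \tag{5}$$

The proof is an integration by parts, carried out in Appendix A.

### 4.1 Small gaps are unlikely

**Proposition 1** *Let $J=TV$ and $V=u_0+N$, where $u_0$ is a fixed image and $N$ is a white Gaussian noise with standard deviation $\nu>0$. For all $\mathbf x\neq\mathbf y$ and $\varepsilon>0$,*

$$\mathbb P\big\{|S_{\mathrm{LSE}}(V)(\mathbf x)-S_{\mathrm{LSE}}(V)(\mathbf y)|\le\varepsilon\big\}\ \le\ \left(2+\frac{8\lambda^2}{\sigma^2}\right)\frac{\varepsilon}{\nu\sqrt\pi}. \tag{6}$$

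*Proof* — Let $e=(\delta_{\mathbf x}-\delta_{\mathbf y})/\sqrt2$, so that the gap is $\Delta(v)=\sqrt2\,\langle S_{\mathrm{LSE}}(v),e\rangle$. A pixel enters at most four finite differences. Hence $TV(e)\le8/\sqrt2$ and $1/\kappa(e)\le2+8\lambda^2/\sigma^2$.

By Lemma 1, for each $z\in e^\perp$ the set $\{t:|\Delta(z+te)|\le\varepsilon\}$ is an interval of length at most $\sqrt2\,\varepsilon/\kappa(e)$. The variable $\langle V,e\rangle$ is independent of the projection of $V$ on $e^\perp$, and its density is at most $1/(\nu\sqrt{2\pi})$. Conditioning on that projection gives (6). □

The bound does not depend on $\Omega$ or on $u_0$. Its order $\sigma^{-2}$, as $\sigma\to0$ with $\lambda$ and $\nu$ fixed, cannot be improved. In the two-pixel setting of Remark 3, the posterior density of $r=(u(\mathbf x)-u(\mathbf y))/(2\sigma^2)$ is proportional to $\exp(rd-\lambda|r|-\sigma^2r^2)$. For $|d|\le\lambda/2$, dominated convergence gives

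$$\frac{|\Delta(v)|}{\sigma^2}\ \xrightarrow[\sigma\to0]{}\ \frac{4|d|}{\lambda^2-d^2}<\frac3\lambda .$$

By Fatou's lemma, the left-hand side of (6) with $\varepsilon=3\sigma^2/\lambda$ therefore stays bounded away from zero as $\sigma\to0$.

### 4.2 $S_{\mathrm{LSE}}$ is a diffeomorphism

Lemma 1 also yields the structural result that the proof of Theorem 1 bypassed.

**Corollary 1** *[9, Theorem 3] The operator $S_{\mathrm{LSE}}$ is a bijection of $\mathbb R^\Omega$, and both it and its inverse are $\mathcal C^\infty$.*

*Proof* — The seminorm $J$ is bounded on the unit sphere, so $\kappa_0=\inf_{\|e\|=1}\kappa(e)>0$. Integrating (5) along a segment and using the Cauchy–Schwarz inequality, we get

$$\|S_{\mathrm{LSE}}(v')-S_{\mathrm{LSE}}(v)\|\ge\kappa_0\|v'-v\|.$$

Thus the continuous map $S_{\mathrm{LSE}}$ is injective and has a closed range. Its differential is invertible by (5). By the inverse function theorem, the range is also open and the inverse is $\mathcal C^\infty$. Since $\mathbb R^\Omega$ is connected, the range is the whole space. □

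## 5 Conclusion

TV-LSE avoids staircasing because a tie between two denoised pixels is broken by any push of the two observed values in opposite directions by equal amounts. This comes from the Gaussian likelihood and from averaging, and holds for any prior that does not force the tie. The particular form of the Total Variation matters only when one asks how far apart the denoised values are.

## A Appendix: proof of Lemma 1

The variance formula below is the usual one (see [4, 9]), and the lower bound follows the classical proof of the Cramér–Rao inequality.

Each derivative of $w_v(u)$ with respect to $v$ equals $w_v(u)$ times a polynomial in $u$. By (3), the integrals in (2) can therefore be differentiated under the integral sign any number of times, and $S_{\mathrm{LSE}}$ is $\mathcal C^\infty$.

Fix $v$ and $e$. Write $\mathbb E$ for the expectation under the density $w_v/\int w_v$, and put $s(u)=\langle u-S_{\mathrm{LSE}}(v),e\rangle$, so that $\mathbb E[s]=0$. The quotient rule gives

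$$\langle dS_{\mathrm{LSE}}(v)\,e,e\rangle=\frac{\mathbb E[\langle u,e\rangle^2]-\mathbb E[\langle u,e\rangle]^2}{\sigma^2}=\frac{\mathbb E[s^2]}{\sigma^2}=:\tau^2,\qquad\tau\ge0 .$$

On each line parallel to $e$, the seminorm $J$ is Lipschitz with constant $J(e)$, so that $|\partial_eJ|\le J(e)$ almost everywhere. On such a line, the function $u\mapsto s(u)w_v(u)$ is locally Lipschitz, tends to $0$ at both ends, and has almost everywhere the derivative

$$\partial_e(s\,w_v)=\left(1-\frac{s\,\langle u-v,e\rangle}{\sigma^2}-\frac{\lambda\,s\,\partial_eJ}{2\sigma^2}\right)w_v .$$

This derivative is integrable on $\mathbb R^\Omega$ by (3), and its integral is zero by Fubini's theorem. Moreover $\mathbb E[s\langle u-v,e\rangle]=\mathbb E[s^2]$ because $\mathbb E[s]=0$, and $\mathbb E|s|\le\sigma\tau$. With $a=\lambda J(e)/(2\sigma)$, we obtain

$$1=\tau^2+\frac{\lambda}{2\sigma^2}\,\mathbb E[s\,\partial_eJ]\ \le\ \tau^2+a\tau\ \le\ \tau^2+\frac{1+a^2\tau^2}{2}.$$

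Hence $\tau^2\ge1/(2+a^2)$, which is (5). □
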